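# Learning tensor-train distributions from quantum examples

Claude

*Autonomous unpublished manuscript*

*with applications to hidden Markov models, Born machines and locally purified states*

## Abstract

Hidden Markov models (HMM) can encode noisy parities, so learning them from classical samples is believed to be intractable. We show that passively observed quantum examples remove this obstacle. Given quantum examples of the prefixes of a random sequence, our algorithm learns any HMM in total variation distance. Its running time is polynomial in the length, the alphabet size, the number of states, the inverse accuracy and the inverse of the smallest non-zero state probability. It needs no stationarity, mixing, or non-degeneracy of the transition and emission matrices. The same algorithm learns Born machines and locally purified states under an analogous condition.

The difficulty is that a quantum example stores the entrywise square root of a low-rank tensor. We prove that this square root need not have any approximation of polynomial rank, which rules out matrix-product-state tomography. We instead compare it with the low-rank tensor multiplied by a known weight, and learn the weight from shorter prefixes by a procedure that corrects its own errors.

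## 1 Introduction

A distribution over long sequences has a compact description when few linear features of the past determine the future. This property, low tensor-train (TT) rank, is shared by hidden Markov models, Born machines and locally purified states [1]. Finding the description from data is much harder. Even an HMM with four states can generate noisy parities [2, 3], and the same obstruction applies to finite-state quantum sources [4].

Efficient algorithms have mainly followed two routes:

- **Non-degeneracy assumptions.** Spectral methods succeed when the transition and emission matrices are well conditioned [3, 5].
- **Queries.** Kakade, Krishnamurthy, Mahajan and Zhang [6] let the learner choose a history and sample its continuation. Liu and Moitra [7] proved that such queries suffice for every low-rank distribution.

A third possibility keeps the learner passive and makes the data coherent. The *quantum example* of a distribution $P$ is the state $\sum_x\sqrt{P(x)}\,|x\rangle$. Quantum examples cannot simulate queries in general [8], but Fourier sampling uses them to learn noisy parities [9, 10]. Sweke, Seifert, Hangleiter and Eisert [11] posed their power for distribution learning as an open problem; see also [12]. We address this problem for sequence models. Do quantum examples only defeat the particular hard instances, or do they make degenerate HMM learnable as a class?

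We prove that they make the whole class learnable, in time polynomial in its size and in the inverse of the smallest non-zero state probability. The learner receives quantum examples of the sequence stopped at different lengths, and returns a classical next-symbol predictor.

Our starting point is an idea of Glasser, Sweke, Pancotti, Eisert and Cirac [1]: compare the rank of a distribution with the rank of its entrywise square root, one bipartition at a time. They used it to separate the expressive power of HMM and Born machines. Here the same comparison identifies the algorithmic problem, because the target has low rank while the data is its square root.

Tomography of matrix product states (MPS) [13] and its recent extensions [14, 15, 16] recover a state to small error when that state is close to low rank. We show that quantum examples of simple HMM fail this requirement. Our algorithm therefore works with a known entrywise multiple of the distribution, whose structure survives across every bipartition.

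Section 2 defines the learning problem, and Section 3 relates its parameters to standard models. Section 4 states the results and Section 5 presents the algorithm. The remaining proofs are in the supplementary material.

## 2 Tensor-train distributions and their quantum examples

Let $P$ be a distribution of $N$ variables with values in $[d]=\{1,\dots,d\}$. A *word* is an assignment to an interval of sites, and remembers its position. We write $P(x)$ for the marginal probability of a word $x$, and $xy$ for the concatenation of adjacent words. The empty word has probability one.

1. **TT-rank.** $P$ has TT-rank at most $r$ if, for every division of the sites into a prefix and a suffix, the matrix $(P(xy))_{x,y}$ has rank at most $r$.

2. **Dependence ratio.** $P$ has dependence ratio at most $\Lambda\ge1$ if, for every such division,
$$P(xy)\le \Lambda\,P(x)P(y). \tag{1}$$
Summing out variables shows that both the rank bound and (1) extend to any two adjacent intervals.

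3. **Quantum examples.** The learner receives copies of
$$|\psi_t\rangle=\sum_{x\in[d]^t}\sqrt{P(x)}\,|x\rangle,\qquad t=1,\dots,N, \tag{2}$$
where $x$ occupies the first $t$ sites. It has no access to a circuit preparing these states.

4. **Predictor.** A predictor for an interval is a classical circuit that maps the symbols seen so far in that interval to a distribution $q(\cdot\,|x)$ for the next symbol. By the chain rule it defines a distribution that can be both evaluated and sampled.

The learner does not need to choose $t$. Stop the sequence at a uniformly random length and pad it with blanks. Measuring the number of blanks in the ordinary quantum example of this distribution leaves one of the states (2). Classical samples of the stopped sequence give no advantage, since they can be made from classical samples of $P$.

## 3 Relationship to hidden Markov models and quantum sources

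### 3.1 Hidden Markov models without rare states have a small dependence ratio

Consider an HMM with $r$ states, whose transition and emission matrices may depend on the site. Let $\pi_{\min}$ be the smallest non-zero marginal probability of a hidden state at any site. If $h$ denotes the hidden state at the first site of $y$, then
$$P(xy)=\sum_h P(x,h)P(y|h),\qquad P(y|h)\le P(y)/\pi_{\min}.$$
The TT-rank is therefore at most $r$, and we may take $\Lambda=1/\pi_{\min}$. For example, $\Lambda=r$ works for any doubly stochastic transitions started from the uniform distribution, with arbitrary emissions.

A small dependence ratio does not make classical learning easy. Uniform bits followed by their noisy parity on a secret subset form an HMM whose state holds the current bit and the running parity. This model has $r\le4$ and $\pi_{\min}\ge1/4$, and an accurate predictor for it solves learning parity with noise (LPN) [2, 3].

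### 3.2 Born machines and locally purified states obey a similar bound

A locally purified state of bond dimension $\chi$ is the outcome distribution of a normalized MPS $|\Psi\rangle$ in which part of each site is measured and the rest is discarded. In a Born machine nothing is discarded. Both have TT-rank at most $\chi^2$ [1].

Let $\lambda_{\min}$ be the smallest non-zero squared Schmidt coefficient of $|\Psi\rangle$ over all bonds. Across a bond, $P(xy)=\langle\Psi|O_x\otimes O'_y|\Psi\rangle$ for positive semidefinite operators $O_x,O'_y$ on the two Schmidt spaces. Since $P(x)\ge\lambda_{\min}\operatorname{tr}O_x$, we have $O_x\preceq (P(x)/\lambda_{\min})I$. Hence we may take $\Lambda=1/\lambda_{\min}$.

## 4 Learnability from quantum examples

**Proposition 1.** *There is a quantum algorithm with the following guarantee. Let $P$ have TT-rank at most $r$ and dependence ratio at most $\Lambda$. Given $N,d,r,\Lambda$, an accuracy $\varepsilon\in(0,1)$ and copies of the states (2), the algorithm runs in time $\mathrm{poly}(N,d,r,\Lambda,1/\varepsilon)$. With probability at least $1-\varepsilon$, it outputs a predictor within total variation distance $\varepsilon$ of $P$. It measures each copy separately.*

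By Section 3, the running time is $\mathrm{poly}(N,d,r,1/\pi_{\min},1/\varepsilon)$ for HMM. For Born machines and locally purified states it is $\mathrm{poly}(N,d,\chi,1/\lambda_{\min},1/\varepsilon)$. Table 1 compares this with earlier results.

**Table 1:** Learning distributions of polynomial TT-rank.

| Data | Additional condition | Complexity |
|---|---|---|
| Classical samples | $\Lambda\le 4$ | LPN-hard [2, 3] |
| Classical samples | well-conditioned HMM | polynomial [3, 5] |
| Conditional queries | none | polynomial [7] |
| Quantum examples | $\sqrt P$ has polynomial TT-rank | polynomial [13] |
| Quantum examples of prefixes | $\Lambda$ is polynomial | polynomial (Proposition 1) |

Glasser et al. [1] showed that a distribution of non-negative TT-rank two can have only real square roots of exponential TT-rank. That statement concerns exact representation. To exclude tomography we need an approximate statement, for the non-negative square root.

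**Proposition 2.** *For every integer $j\ge1$ there is $\varepsilon_j>0$ with the following property. For each $k\ge2j$ there is an HMM with $N=2k$, $d=k$, $r=k^2$ and $\pi_{\min}=1/r$ such that every vector within Euclidean distance $\varepsilon_j$ of $|\psi_N\rangle$ has TT-rank at least $\varepsilon_j r^j$.*

Thus no polynomial in the parameters of Proposition 1 bounds the approximate TT-rank of the examples.

To get around this, suppose we know a distribution $Q$ for which $P/Q$ is rarely large, and consider
$$\omega=P/\sqrt Q .$$
This vector equals $\sqrt P$ when $Q=P$. Its rank may be large, but across every bipartition it is a known matrix multiplied entrywise by a matrix of rank $r$. We show that this is enough to compress a quantum state into a classical circuit while preserving its inner product with $\omega$. The compression may discard much of the state. It does not increase the norm, however, so it hardly increases the distance to $\omega$. Repeated compressions then recover $P$.

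## 5 Learning algorithm

Below, "polynomial" means polynomial in $N,d,r,\Lambda$ and in the inverses of the accuracy parameters of the statement concerned. Functions are applied to vectors entrywise. Set
$$\gamma=\frac1{4N},\qquad A=\frac{4d\Lambda}{\gamma^2},\qquad \delta_0=\frac1{4\Lambda A^3}.$$

A *reference model* on $[1,m]$ is a positive function $Q$ on the words inside $[1,m]$, with $Q(\emptyset)=1$, such that:

- **(a)** $\sum_aQ(xa)=Q(x)$, and $Q(xa)\ge(\gamma/d)Q(x)$ for every symbol $a$;
- **(b)** $Q(xy)\ge\gamma\,Q(x)Q(y)$;
- **(c)** on every interval, the ratio $z=P/Q$ satisfies $\mathbb E_{x\sim Q}\,z(x)^4\le A^4$.

The first step builds a reference model by restarting approximate predictors at random times, as in fixed-share prediction [17]. The proof of (c) is a stopping-time argument in the manner of John and Nirenberg [18].

**Proposition 3.** *Suppose that for each $i<m$ we have a predictor for $[i,m-1]$ within total variation distance $\delta_0$ of the marginal of $P$. Then there is a reference model on $[1,m]$ that can be evaluated and sampled with polynomially many operations and calls to these predictors.*

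The constant $A$ does not depend on $m$. This is what prevents errors from accumulating as the length grows.

The second step is the compression. It sweeps through the sites as MPS tomography does [13, 14], but each operation is controlled by all the sites not yet absorbed. Its features are chosen by a variant of weak regularity [19] and estimated by classical shadows [20].

**Proposition 4.** *Let $Q$ be a reference model on $[1,m]$, let $t\le m$, and let $f:[d]^t\to[0,1]$ be given by a circuit. On $[1,t]$ put $F=f\sqrt P$ and $\omega=P/\sqrt Q$. For $\tau\in(0,1)$, polynomially many copies of $|\psi_t\rangle$, gates and calls to $f,Q$ suffice to produce a classical circuit for a function $g\ge0$. With probability at least $1-\tau$, some real vector $F'$ satisfies*
$$\|F'\|\le\|F\|,\qquad|\langle F-F',\omega\rangle|\le\tau,\qquad\big\|g\sqrt Q-|F'|\big\|\le\tau. \tag{3}$$
*The circuit for $g$ has polynomially many gates and calls to $Q$. It does not call $f$.*

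The third step undoes the square root. Given an estimate $z_k$ of $z$, we multiply the amplitudes by $\sqrt{z_k}$. This gives access to the geometric mean $\sqrt{z_kz}$, which is closer to $z$. Compressing it gives the next estimate.

**Proposition 5.** *Given a reference model on $[1,m]$ and $\xi\in(0,1)$, polynomially many examples, gates and calls to $Q$ suffice to produce a positive function $\hat P$ on the words inside $[1,m]$. With probability at least $1-\xi$, it satisfies $\sum_x|\hat P(x)-P(x)|\le\xi$ on every interval. It can be evaluated with polynomially many operations and calls to $Q$.*

We cannot recurse on $\hat P$ directly, because its evaluation cost would be multiplied at each length. The last step removes the dependence on $Q$. It adapts the relative-entropy projection of Liu and Moitra [7] to probabilities that are accurate only on average.

**Proposition 6.** *For each $\delta\in(0,1)$ there is an inverse-polynomial $\xi$ with the following property. Suppose that a positive function $\hat P$ has $\ell_1$ error at most $\xi$ on every subinterval of an interval $J$. Then polynomially many classical samples, operations and calls to $\hat P$ produce a predictor for $J$. With probability at least $1-\delta$, its total variation error is at most $\delta$. It has polynomial size and does not call $\hat P$.*

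**Proof of Proposition 1.** Put $\delta=\min\{\delta_0,\varepsilon/(2N^2)\}$, and choose $\xi\le\delta$ as in Proposition 6. For $m=1,\dots,N$, do the following.

1. Build $Q$ from the predictors of stage $m-1$ using Proposition 3. None are needed when $m=1$.
2. Build $\hat P$ using Proposition 5.
3. Build predictors for all intervals $[i,m]$ using Proposition 6. Classical samples are obtained by measuring examples.

If all earlier stages succeeded, stage $m$ fails with probability at most $(m+1)\delta$. The total failure probability is at most $2N^2\delta\le\varepsilon$. All predictors obey the same polynomial size bound, so every stage takes polynomial time. We output the predictor for $[1,N]$. ∎

## 6 Conclusion

Quantum examples of prefixes make distributions of polynomial TT-rank and polynomial dependence ratio efficiently learnable, although their square roots can be far from every tensor of polynomial rank. This covers all HMM whose non-zero state probabilities are at least inverse polynomial, a class that is LPN-hard from classical samples.

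Two extensions are not proved here. We do not know whether the dependence on $\Lambda$ can be removed, as it can with conditional queries. We also do not know whether copies of $|\psi_N\rangle$ alone suffice. Our learner is improper, and we have not optimized the degree of its running time.

---

# Supplementary material

## S1 Conventions

Arithmetic is performed with polynomially many bits. This suffices because $Q\ge(\gamma/d)^N$ and all our estimates tolerate inverse-polynomial errors. Logarithms are natural, and $I$ is the identity matrix.

For adjacent words put
$$L(x,y)=\frac{P(xy)}{P(x)P(y)},$$
with value zero if the denominator vanishes. On fixed intervals this matrix has rank at most $r$ and entries in $[0,\Lambda]$. We use the standard existence of barycentric spanners [21].

**Lemma 1.** *A finite family of vectors whose span has dimension at most $r$ contains at most $r$ members of which every member is a linear combination with coefficients in $[-1,1]$.*

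*Proof.* Choose from the family a basis of maximal volume, and apply Cramer's rule. ∎

## S2 The rank of a quantum example

**Proof of Proposition 2.** Take the alphabet to be $\mathbb Z_k$ and write the sequence as $uv$ with $u,v\in\mathbb Z_k^k$. The hidden state is a uniform pair $(i,c)\in[k]\times\mathbb Z_k$ that never changes. It forces $u_i=v_i=c$ and leaves all other symbols independent and uniform. Then
$$P(uv)=k^{-2k}\,\#\{i:u_i=v_i\}.$$

The central bipartition of $|\psi_N\rangle$ is the matrix $k^{-k}\phi(u-v)$, where $\phi(w)$ is the square root of the number of zeros of $w$. Its singular values are the absolute values of the normalized Fourier coefficients of $\phi$.

Consider a character that is non-trivial in exactly $j$ coordinates. Averaging over each such coordinate takes a forward difference in the number of zeros and divides by $k$. The Fourier coefficient is therefore $k^{-j}\,\mathbb E\,\beta_j(Y)$, where $\beta_j$ is the $j$-th forward difference of the square root and $Y\sim\mathrm{Bin}(k-j,1/k)$.

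By the mean value theorem for finite differences, $\beta_j$ has the strict sign $(-1)^{j-1}$ on all non-negative integers. Also $\Pr[Y=0]\ge1/4$. Put $c_j=|\beta_j(0)|/4>0$. The number of singular values that are at least $c_jk^{-j}$ is then at least
$$\binom kj(k-1)^j\ge\frac{k^{2j}}{(2j)^j}.$$
By the Eckart–Young theorem, a matrix of rank at most $r^j/(2(2j)^j)$ is at squared Frobenius distance at least $c_j^2/(2(2j)^j)$. Any sufficiently small $\varepsilon_j$ proves the claim. ∎

## S3 Reference models

**Proof of Proposition 3.** Extend the given predictors to site $m$ by a uniform symbol, and use the uniform predictor for $[m,m]$. For a word $w$, let $q(w)$ be its probability under the predictor that starts at the first site of $w$. Define $\tilde q(w)$ in the same way from the smoothed conditionals
$$\tilde q(a|x)=(1-\gamma)q(a|x)+\gamma/d .$$

Generate symbols using $\tilde q$, and after each symbol restart with probability $\gamma$. The probability of a non-empty word is
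$$Q(x)=\sum_{x=w_1\cdots w_{j+1}}\gamma^j(1-\gamma)^{|x|-1-j}\prod_{l=1}^{j+1}\tilde q(w_l), \tag{S1}$$
where the sum is over all decompositions into non-empty words. Dynamic programming evaluates this sum. Property (a) follows from the generative description. Property (b) follows by keeping only the decompositions that restart between $x$ and $y$.

To prove (c), call $w$ *bad* if $P(w)>2q(w)$. Call it *critical* if it is bad, ends before site $m$, and has no bad proper prefix. The critical words starting at a fixed site $i$ describe disjoint events on $[i,m-1]$. Their union $\mathcal E$ satisfies $P(\mathcal E)/2\le P(\mathcal E)-q(\mathcal E)\le\delta_0$. Hence
$$\sum_{w\text{ critical, starting at }i}P(w)\le2\delta_0. \tag{S2}$$

Given a non-empty word $x$, repeatedly remove the shortest bad proper prefix of what remains, until there is none. This gives $x=w_1\cdots w_{j+1}$, where $w_1,\dots,w_j$ are critical and no piece has a bad proper prefix. Each piece $w=w'a$ thus satisfies
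$$\tilde q(w)\ge(1-\gamma)^{|w|-1}q(w')\frac\gamma d\ge(1-\gamma)^{|w|-1}\frac{\gamma}{2d}P(w).$$
Keep only this decomposition in (S1), and use $(1-\gamma)^{2N}\ge1/2$. Together with (1), this gives
$$Q(x)\ge\frac{\gamma^j}2\Big(\frac\gamma{2d}\Big)^{j+1}\prod_lP(w_l),\qquad P(x)\le\Lambda^j\prod_lP(w_l).$$
Therefore $z(x)\le A^{j+1}$.

By (1) and (S2), a word drawn from $P$ begins with $j$ consecutive critical words with probability at most $(2\Lambda\delta_0)^j$. Consequently
$$\mathbb E_Qz^4=\mathbb E_Pz^3\le A^3\sum_{j\ge0}(2\Lambda\delta_0A^3)^j=2A^3\le A^4. \qquad ∎$$

## S4 Compression

We first define an ideal sweep. Lemma 2 bounds its loss at one cut, Lemma 3 implements it, and Lemma 4 chooses its features.

At cut $s$, write a string as $xy$, with $x$ on $[1,s]$ and $y$ on $[s+1,t]$. By (b),
$$\kappa_s(x,y)=\sqrt{\frac{\gamma Q(x)Q(y)}{Q(xy)}}\le1 .$$
For each $s\ge1$ we will choose a list of at most $R$ *sign functions* $\sigma_j:[d]^s\to\{\pm1\}$, where $R$ is fixed at the end of the section. For every $y$ the list defines two matrices,
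$$K_s(y)_{x,j}=\sqrt{Q(x)}\,\kappa_s(x,y)\,\sigma_j(x),\qquad U_s(y)=K_s(y)\big(I+K_s(y)^\top K_s(y)\big)^{-1/2}.$$

Start from $F_0=F$, $U_0(y)=1$ and $c_0(y)=F(y)$. Define recursively
$$c_s(y)=U_s(y)^\top F_{s-1}(\cdot,y),\qquad F_s(\cdot,y)=U_s(y)c_s(y).$$
Every $U_s(y)$ is a contraction, so $\|F_s\|\le\|F_{s-1}\|\le1$. The discarded part $D_s=F_{s-1}-F_s$ satisfies
$$D_s(\cdot,y)=\big(I+K_s(y)K_s(y)^\top\big)^{-1}F_{s-1}(\cdot,y), \tag{S3}$$
so it also has norm at most one.

Define vectors $H_x$, indexed by $y$, and their Gram kernel:
$$H_x(y)=\frac{\kappa_s(x,y)D_s(x,y)}{\sqrt{Q(x)}},\qquad\Gamma(x,x')=\langle H_x,H_{x'}\rangle .$$
Norms of $\Gamma$ are taken in $L^p(Q\otimes Q)$. We have
$$\|\Gamma\|_1\le\|\Gamma\|_2\le\mathbb E_{x\sim Q}\|H_x\|^2\le1. \tag{S4}$$
These definitions also apply to an unfinished list at cut $s$, including the empty list.

**Lemma 2.** *For any lists, $|\langle D_s,\omega\rangle|\le\gamma^{-1/2}r\Lambda A^2\,\|\Gamma\|_1^{1/4}$.*

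*Proof.* Lemma 1 gives $L(x,y)=\sum_{h\le r}u_h(x)v_h(y)$ with $|u_h|\le1$ and $|v_h|\le\Lambda$. By the definitions of $\kappa_s$ and $H_x$,
$$\langle D_s,\omega\rangle=\gamma^{-1/2}\sum_{x,y}H_x(y)\frac{P(xy)}{\sqrt{Q(y)}}=\gamma^{-1/2}\sum_h\Big\langle\mathbb E_{x\sim Q}[z(x)u_h(x)H_x],\ \frac{v_hP}{\sqrt Q}\Big\rangle .$$
By (c) on the suffix interval, the second vector has norm at most $\Lambda A$. The squared norm of the first is at most
$$\mathbb E\big[z(x)z(x')|\Gamma(x,x')|\big]\le A^2\|\Gamma\|_{4/3}\le A^2\|\Gamma\|_1^{1/2}\|\Gamma\|_2^{1/2}.$$
Here we used (c) on the prefix interval and Hölder's inequality twice. Now apply (S4) and sum over $h$. ∎

In the next lemma, polynomial bounds may also depend on $R$.

**Lemma 3.** *Suppose that lists of length at most $R$ are given at cuts $1,\dots,s$, and let $\zeta\in(0,1)$. Polynomially many examples, gates and evaluations of $f$, $Q$ and the sign functions suffice to construct a function $\hat\Gamma$ such that*
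$$\Pr\Big[\max_{x,x'}|\hat\Gamma(x,x')-\Gamma(x,x')|>\zeta\Big]\le\zeta .$$
*For fixed $x_0$, the value $\hat\Gamma(x,x_0)$ can be computed from $x$ and the signs of its prefixes with polynomially many further gates and calls to $Q$, and no calls to $f$. When $s=t$, the same statements hold for the function $F_t(x)^2/Q(x)$.*

*Proof.* **Reduction to small matrices.** Let $b(y)$ be the concatenation of the vectors $c_{s-1}(ay)$ over $a\in[d]$. Let $B(y)$ be block diagonal with blocks $U_{s-1}(ay)$. Then
$$F_{s-1}(\cdot,y)=B(y)b(y),\qquad c_s(y)=M_s(y)b(y),$$
where $M_s(y)=U_s(y)^\top B(y)$ is a contraction of size at most $R\times dR$.

For $s\ge2$, let $\tilde K(y)$ be block diagonal with blocks $K_{s-1}(ay)$, so that $B=\tilde K(I+\tilde K^\top\tilde K)^{-1/2}$. For $s=1$ put $\tilde K=B=I$. Let $\varphi(x,y)^\top$ be row $x$ of the matrix $(K_s\ \ \tilde K)$, divided by $\sqrt{Q(x)}$. By (a) and (b), its entries are at most $\sqrt{d/\gamma}$ in absolute value. They are computed from $Q$ and the signs at cuts $s-1$ and $s$.

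The blocks of
$$G(y)=\mathbb E_{x\sim Q}\,\varphi(x,y)\varphi(x,y)^\top$$
are $K_s^\top K_s$, $\tilde K^\top\tilde K$, and $K_s^\top\tilde K$ with its transpose. They determine $M_s(y)$. Moreover,
$$D_s(\cdot,y)=\big(B-K_s(I+K_s^\top K_s)^{-1}K_s^\top B\big)\,b(y),$$
so they also determine a matrix $Z(y)$ for which
$$H_x(y)=p(x,y)^\top b(y),\qquad p(x,y)=\kappa_s(x,y)Z(y)\varphi(x,y).$$

Both $M_s$ and $Z$ are assembled from a bounded number of products of blocks of $G$ and matrices $(I+X)^{-1/2}$, where $X$ is a diagonal block. On positive semidefinite $G$ with polynomially bounded entries, they therefore have polynomial bounds and polynomial Lipschitz constants.

Draw a polynomial sample of prefixes from $Q$. By Hoeffding's inequality and a union bound over at most $d^t$ suffixes, the empirical version of $G(y)$ has any desired inverse-polynomial accuracy for all $y$ simultaneously. We thus obtain efficiently computable uniform approximations $\hat M_s$ and $\hat p$. A slight rescaling makes $\hat M_s(y)$ a contraction. Do the same at all earlier cuts.

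**State preparation.** Take $|\psi_t\rangle$ and rotate a flag qubit so that the component with flag zero is $F$. For $s'=1,\dots,s-1$, apply a unitary dilation of $\hat M_{s'}(y)$ to an $R$-dimensional memory, site $s'$ and a new flag. This operation is controlled by the remaining sites $y$.

Each dilation has polynomial dimension. A circuit for it can be computed reversibly from $y$, applied, and uncomputed in polynomial time. Since all the maps are contractions, their errors add. The component with all flags zero is therefore within any desired inverse-polynomial distance of $\sum_y|b(y)\rangle|y\rangle$. No postselection is performed.

**Measurement.** Let $\nu\le dR$ be the dimension of $b(y)$. Choose $i,j\in[\nu]$ uniformly. Measure the flags, the suffix $y$ and the observable $(|i\rangle\langle j|+|j\rangle\langle i|)/2$, and call the last outcome $o$. Set $S=\nu^2o\,|i\rangle\langle j|$ if all flags are zero, and $S=0$ otherwise. In the ideal state,
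$$\mathbb E\big[S\,\mathbf 1\{\text{the suffix is }y\}\big]=b(y)b(y)^\top .$$
Hence $p(x,y)^\top S\,p(x',y)$ is a polynomially bounded unbiased estimator of $\Gamma(x,x')$.

From $n$ independent repetitions define
$$\hat\Gamma(x,x')=\frac1n\sum_{l=1}^n\hat p(x,y_l)^\top S_l\,\hat p(x',y_l). \tag{S5}$$
Choose the preceding accuracies so that the bias is at most $\zeta/2$, except with probability $\zeta/2$. Hoeffding's inequality and a union bound over at most $d^{2t}$ pairs then give the claimed uniform accuracy for polynomial $n$.

In (S5), the strings $y_l$, the matrices $S_l$, the approximations of $Z(y_l)$ and the vectors $\hat p(x_0,y_l)$ are stored constants. Evaluation at a new $x$ needs only $\kappa_s(x,y_l)$ and $\varphi(x,y_l)$. This proves the circuit bound.

Finally, let $s=t$, so that $y$ is empty. The quantity $F_t(x)/\sqrt{Q(x)}$ is a linear form in $b$ of the same kind, coming from $K_t(I+K_t^\top K_t)^{-1}K_t^\top B$. Its square is estimated in the same way. ∎

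The list at cut $s$ is built as follows. Start from the empty list, and choose a number of rounds uniformly from $\{1,\dots,R\}$. In each round, apply Lemma 3 with $\zeta=1/R$, draw an independent $x_0\sim Q$, and append
$$\sigma(x)=\operatorname{sign}\hat\Gamma(x,x_0),$$
with $\operatorname{sign}0=1$.

**Lemma 4.** *The resulting list satisfies $\mathbb E\|\Gamma\|_1\le4/\sqrt R$.*

*Proof.* Consider the potential
$$\Phi=\sum_yF_{s-1}(\cdot,y)^\top\big(I+K_s(y)K_s(y)^\top\big)^{-1}F_{s-1}(\cdot,y)\in[0,1].$$
Appending $\sigma$ adds to $K_s(y)$ a column $k(y)$ of norm at most one. By the Sherman–Morrison formula and (S3), $\Phi$ decreases by at least
$$\frac12\sum_y\langle k(y),D_s(\cdot,y)\rangle^2=\frac12\big\|\mathbb E_{x\sim Q}\,\sigma(x)H_x\big\|^2. \tag{S6}$$

If $\hat\Gamma$ is accurate to $1/R$, then $\sigma(x)\Gamma(x,x_0)\ge|\Gamma(x,x_0)|-2/R$ for all $x,x_0$. Average over both variables, and apply Cauchy–Schwarz and (S4):
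$$\|\Gamma\|_1-\frac2R\le\mathbb E_{x_0}\big\langle\mathbb E_x\sigma(x)H_x,\,H_{x_0}\big\rangle\le\Big(\mathbb E_{x_0}\big\|\mathbb E_x\sigma(x)H_x\big\|^2\Big)^{1/2}.$$

For the analysis, continue the procedure for $R+1$ rounds. Let $\Gamma_j$ and $\Phi_j$ denote the values after $j$ rounds. An estimate fails with probability at most $1/R$, and $\|\Gamma_j\|_1\le1$. So (S6) gives
$$\mathbb E\big(\|\Gamma_j\|_1-2/R\big)_+^2\le2\,\mathbb E[\Phi_j-\Phi_{j+1}]+1/R .$$
The average of the right side over $j=1,\dots,R$ is at most $3/R$. Therefore
$$\mathbb E\|\Gamma\|_1\le2/R+\sqrt{3/R}\le4/\sqrt R. \qquad ∎$$

**Proof of Proposition 4.** Build the lists for $s=1,\dots,t$ and set $F'=F_t$. Then $\|F'\|\le\|F\|$. Lemmas 2 and 4, with Jensen's inequality, give
$$\mathbb E|\langle F-F',\omega\rangle|\le t\,\gamma^{-1/2}r\Lambda A^2\,(4/\sqrt R)^{1/4}.$$
A polynomial $R$ makes this at most $\tau^2/2$. By Markov's inequality, the second condition in (3) then fails with probability at most $\tau/2$.

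Use Lemma 3 to estimate $F_t^2/Q$ uniformly within $\tau^2$, with failure probability at most $\tau/2$. Let $g$ be the square root of the positive part of the estimate. Then $g$ is uniformly within $\tau$ of $|F_t|/\sqrt Q$, which gives the third condition.

All sign functions are evaluated in one circuit, in their order of construction, and always on prefixes of the same input. By Lemma 3, each of the at most $tR$ signs adds polynomially many gates and calls to $Q$. None calls $f$. ∎

## S5 Recovering probabilities

**Proof of Proposition 5.** **Prefix intervals.** Fix $[1,t]$. In this part, norms and inner products are those of $L^2(Q)$. Let $\alpha\in(0,1)$ and put
$$T=A^2/\alpha,\qquad\tau=\alpha^2/(9T^2).$$
Start from $z_0=1$. Given $z_k$ with values in $[\alpha,T]$, apply Proposition 4 with $f=\sqrt{z_k/T}$. Let $z_{k+1}$ be $\sqrt T g$ clipped to $[\alpha,T]$. Since $g$ does not call $f$, the circuit size does not grow with $k$.

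Write $e_k=\|z_k-z\|^2$, $h_k=\|\sqrt{z_k}-\sqrt z\|$ and $u=\sqrt{z_kz}$. Pointwise,
$$(z_k-z)^2-(u-z)^2=(\sqrt{z_k}-\sqrt z)^2\,(z_k+2\sqrt{z_kz}).$$
It follows that
$$0\le\|u-z\|^2\le e_k-\alpha h_k^2. \tag{S7}$$

Suppose that (3) holds, and put $v=\sqrt T F'/\sqrt Q$. Then
$$\|v\|\le\|u\|\le\sqrt T,\qquad|\langle u-v,z\rangle|\le\sqrt T\tau,\qquad\big\|\sqrt Tg-|v|\big\|\le\sqrt T\tau .$$
Expanding the square gives $\|v-z\|^2\le\|u-z\|^2+2\sqrt T\tau$. Since $z\ge0$ and $\|z\|\le A\le\sqrt T$, we also have $\big\||v|-z\big\|\le\|v-z\|\le2\sqrt T$. Hence
$$\|\sqrt Tg-z\|^2\le\|u-z\|^2+7T\tau .$$

Clipping increases the squared error at a point by at most $\alpha^2+z^2\mathbf 1\{z>T\}$. By (c), the mean of this quantity is at most $\alpha^2+A^4/T^2=2\alpha^2$. If (3) fails, we still have $e_{k+1}\le T^2+A^2\le2T^2$. Combining these bounds with (S7),
$$\mathbb Ee_{k+1}\le\mathbb Ee_k-\alpha\,\mathbb Eh_k^2+2\alpha^2+9T^2\tau=\mathbb Ee_k-\alpha\,\mathbb Eh_k^2+3\alpha^2 .$$

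We have $e_0\le A^2$. For $k$ uniform in $\{0,\dots,\lceil A^2/\alpha^2\rceil-1\}$, telescoping gives $\mathbb Eh_k^2\le4\alpha$. Set $\hat P=Qz_k$. By Cauchy–Schwarz its $\ell_1$ error is at most $h_k(h_k+2)$, whose expectation is at most $8\sqrt\alpha$.

**Other intervals.** For $[s+1,t]$, draw $x_1,\dots,x_n$ from $Q$ on $[1,s]$ and set
$$\hat P(y)=\frac1n\sum_{j=1}^n\frac{\hat P(x_jy)}{Q(x_j)} .$$
Replacing $\hat P$ by $P$ on the right changes this vector by at most $8\sqrt\alpha$ in expected $\ell_1$ norm. After the replacement, each summand has mean $P(y)$ and is at most $\Lambda z(x_j)P(y)$. Its second moment is thus at most $\Lambda^2A^2P(y)^2$. The expected $\ell_1$ error on this interval is at most $8\sqrt\alpha+\Lambda A/\sqrt n$.

Choose $\alpha$ and $n$ so that this is at most $\xi^2/N^2$. Markov's inequality and a union bound over the intervals finish the proof. ∎

## S6 Constructing a predictor

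Renumber the sites so that $J=[1,m]$, and put $\hat P(\emptyset)=1$. All random words in this section are drawn from marginals of $P$. At cut $s$, prefixes occupy $[1,s]$ and suffixes occupy $[s+1,m]$.

For a symbol $a$ immediately preceding $y$, put $\rho(a,y)=P(ay)/P(y)$. Define the estimates
$$\hat L(x,y)=\min\Big\{\Lambda,\frac{\hat P(xy)}{\hat P(x)\hat P(y)}\Big\},\qquad\hat\rho(a,y)=\min\Big\{1,\frac{\hat P(ay)}{\hat P(y)}\Big\}.$$
For each cut, draw prefixes $x_1,\dots,x_n$ and set $\phi_s(y)=(\hat L(x_j,y))_{j\le n}$. Let $\Theta=\{\theta\in\mathbb R^n:\|\theta\|_1\le r\}$ and
$$e_s(x)=\min_{\theta\in\Theta}\mathbb E_y\big|L(x,y)-\theta\cdot\phi_s(y)\big| .$$

**Lemma 5.** *For every $a$, $\mathbb E_y|\hat\rho(a,y)-\rho(a,y)|\le3\xi$. Averaging over $x$ and the sampled prefixes,*
$$\mathbb E\,e_s(x)\le\frac r{n+1}+7n\Lambda\xi .$$

*Proof.* Suppose that $\lambda=u/v\in[0,C]$ and $\hat\lambda=\min\{C,\hat u/\hat v\}$, with $v,\hat u,\hat v>0$. Then
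$$v|\hat\lambda-\lambda|\le\hat v|\hat\lambda-\lambda|+C|v-\hat v|\le|\hat u-u|+2C|v-\hat v| .$$
Summing this with $C=1$ proves the first claim. The product of the two estimated marginals has $\ell_1$ error at most $3\xi$. Summing with $C=\Lambda$ therefore gives $\mathbb E|\hat L(x,y)-L(x,y)|\le7\Lambda\xi$ for independent $x,y$.

Consider the $n+1$ rows of $L$ indexed by $x_1,\dots,x_n,x$. Choose uniformly an index set with the property in Lemma 1. By exchangeability, it contains the last index with probability at most $r/(n+1)$. In that case take $\theta=0$, which has error one. Otherwise $L(x,\cdot)$ is a combination of at most $r$ sampled rows with coefficients in $[-1,1]$. Replacing the sampled rows by their estimates costs at most $7n\Lambda\xi$ in expectation. ∎

**The predictor.** Fix $\eta\in(0,1)$, and let $\operatorname{clip}$ denote clipping to $[\eta,\Lambda]$. At cut $s$ the predictor holds a vector $\theta\in\Theta$, which represents the function
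$$\ell(y)=\operatorname{clip}(\theta\cdot\phi_s(y)).$$
At $s=0$ all features equal one, and we start with $\ell=1$.

Put $u_a=\sum_yP(ay)\ell(ay)$, where $y$ is now a suffix at cut $s+1$. The predictor computes numbers $w_a$ and outputs probabilities satisfying
$$u_a+\eta\le w_a\le u_a+3\eta,\qquad q(a|x)=\frac{w_a}{\sum_bw_b}. \tag{S8}$$
After reading $a$, it forms
$$\tilde\ell(y)=\operatorname{clip}\big(\ell(ay)\hat\rho(a,y)/w_a\big).$$
It then moves to a vector $\theta'\in\Theta$, representing $\ell'=\operatorname{clip}(\theta'\cdot\phi_{s+1})$, such that
$$\mathbb E_y\Big[(\beta-\theta')\cdot\phi_{s+1}(y)\,\log\frac{\ell'(y)}{\tilde\ell(y)}\Big]\ge-\eta\qquad\text{for all }\beta\in\Theta. \tag{S9}$$

**Lemma 6.** *With probability at least $1-\delta/2$, one can construct a circuit that carries out (S8) and (S9) on all inputs without calling $\hat P$. Its size and construction cost are polynomial in the problem parameters, $n$, $1/\eta$ and $1/\delta$.*

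*Proof.* At each cut draw a sample of suffixes $y$. Store their first symbols and features, together with the values $\hat\rho(a,y)$ and the preceding cut's features of $ay$, for all $a$. These tables determine the empirical versions of $u_a$ and of the vector
$$\mathbb E_y\big[\phi_{s+1}(y)\log(\ell'(y)/\tilde\ell(y))\big]. \tag{S10}$$

The integrands are polynomially bounded and polynomially Lipschitz in $(\theta,\theta',w_a)\in\Theta^2\times[\eta,\Lambda+3]$. Apply Hoeffding's inequality on a net of this set. A polynomial sample then estimates all $u_a$ within $\eta$, and (S10) within $\eta/(4r)$ in each coordinate, uniformly over the parameters. Adding $2\eta$ to the estimate of $u_a$ gives (S8).

The function $\log\circ\operatorname{clip}$ is non-decreasing and $1/\eta$-Lipschitz. The empirical version of (S10) is therefore the gradient of a convex function of $\theta'$, and has a polynomial Lipschitz constant.

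We use the following guarantee [22, Theorem 2]. For a convex function $\Psi$ with $C$-Lipschitz gradient on $\Theta$, one of the first $O(1+Cr^2/\eta)$ Frank–Wolfe iterates $\theta'$ satisfies $\langle\beta-\theta',\nabla\Psi(\theta')\rangle\ge-\eta/2$ for all $\beta\in\Theta$. This condition is checked on the $2n$ vertices of $\Theta$. Since $\|\beta-\theta'\|_1\le2r$, it implies (S9). ∎

To analyse the predictor, let
$$\Delta(\lambda,\ell)=\lambda\log(\lambda/\ell)-\lambda+\ell\ge0,\qquad V(x)=\mathbb E_y\,\Delta\big(L(x,y),\ell(y)\big).$$
In $V(x)$, the function $\ell$ is the one held after reading $x$. In particular $V(\emptyset)=0$.

**Lemma 7.** *Suppose that (S8) and (S9) hold. Let $x$ have length $s<m$ and positive probability, and put $p_a=P(a|x)$. Then*
$$\mathrm{KL}\big(p\,\|\,q(\cdot|x)\big)+\sum_ap_aV(xa)\le V(x)+(3d+2)\eta+\frac{3\Lambda^2\xi}{\eta^2}+\log\frac\Lambda\eta\,\sum_ap_ae_{s+1}(xa).$$

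*Proof.* Terms weighted by $p_a=0$ are omitted. We follow the update in three steps.

**Conditioning.** Put $\ell_a(y)=\ell(ay)\rho(a,y)/w_a$. We have $p_aL(xa,y)=L(x,ay)\rho(a,y)$ and $\mathbb E_y\ell_a(y)=u_a/w_a\le1$. Substituting into $\Delta$ gives
$$\sum_ap_a\,\mathbb E_y\Delta\big(L(xa,y),\ell_a(y)\big)\le V(x)+1-\sum_au_a-\sum_ap_a\log\frac{p_a}{w_a}.$$
The last sum equals $\mathrm{KL}(p\|q(\cdot|x))-\log\sum_aw_a$. By (S8) and the inequality $\log w\le w-1$, the right side is at most
$$V(x)-\mathrm{KL}\big(p\,\|\,q(\cdot|x)\big)+3d\eta .$$

**Clipping and estimation.** Fix $\lambda\in[0,\Lambda]$. Lowering the second argument of $\Delta(\lambda,\cdot)$ to $\Lambda$ does not increase its value, and raising it to $\eta$ increases the value by at most $\eta$. On $[\eta,\Lambda]$, this function is $\Lambda/\eta$-Lipschitz. Also
$$|\tilde\ell-\operatorname{clip}\ell_a|\le(\Lambda/\eta)\,|\hat\rho-\rho| .$$
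By Lemma 5, replacing $\ell_a$ by $\tilde\ell$ thus costs at most $\eta+3\Lambda^2\xi/\eta^2$ in expectation.

**Projection.** Put $v=\theta'\cdot\phi_{s+1}(y)$. The value $\ell'=\operatorname{clip}v$ maximizes $w\mapsto v\log w-w$ on $[\eta,\Lambda]$. Hence $\ell'-\tilde\ell\le v\log(\ell'/\tilde\ell)$. Writing $L$ for $L(xa,y)$, we obtain
$$\Delta(L,\ell')-\Delta(L,\tilde\ell)\le-(L-v)\log(\ell'/\tilde\ell).$$
Choose $\beta\in\Theta$ attaining $e_{s+1}(xa)$, and split
$$L-v=(L-\beta\cdot\phi_{s+1})+(\beta-\theta')\cdot\phi_{s+1}.$$
We have $|\log(\ell'/\tilde\ell)|\le\log(\Lambda/\eta)$. Together with (S9), this bounds the expected increase by $e_{s+1}(xa)\log(\Lambda/\eta)+\eta$.

Adding the three bounds proves the lemma. ∎

**Proof of Proposition 6.** Average Lemma 7 over $x$ and sum over $s$. The terms in $V$ telescope, and the final one is non-negative. By the chain rule for relative entropy, on the success event of Lemma 6,
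$$\mathrm{KL}(P\|q)\le m\Big((3d+2)\eta+\frac{3\Lambda^2\xi}{\eta^2}\Big)+\log\frac\Lambda\eta\,\sum_{s=1}^m\mathbb E_xe_s(x).$$

Choose first $\eta$, then $n$, then $\xi$. By Lemma 5, polynomial choices make the expectation of the right side at most $\delta^3$. Markov's inequality shows that it exceeds $2\delta^2$ with probability at most $\delta/2$. Pinsker's inequality now gives total variation error at most $\delta$, with overall probability at least $1-\delta$. The size bound is that of Lemma 6. ∎
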